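# How Often Can Neural Closed-loop Maps Be Updated? A Sharp Threshold from Gain Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that is retrained during operation is useful only if its new versions can be deployed. A recent theorem certifies such updates in an internal model control architecture, but does not ensure that an update is ever allowed. We determine which timing requirements can be guaranteed. We consider fully measured nonlinear plants and controllers known only through $\ell_p$-gain bounds, $1\le p<\infty$, with closed-loop gain $\kappa\ge1$ between updates. For any set of admissible schedules with bounded gaps, a causal deterministic trigger can keep the gain finite, for all such plants and controllers, if and only if a growth rate of this set exceeds $\kappa^p$. For finite-state timing constraints, this rate is a spectral radius. Above the threshold, an explicit trigger also gives exponential input-to-state stability. In the worst case no periodic schedule is safe, and the shortest guaranteed deadline is $\lfloor\kappa^p\rfloor+1$. For $\kappa>1$, the infimal mean time between updates solves $\tau^\tau/(\tau-1)^{\tau-1}=\kappa^p$.

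## I. Introduction

Controllers that operate for long periods meet objectives and disturbances that were absent from their training data. Online retraining addresses this, under two requirements: replacing the controller must not destabilize the plant, and replacements must happen often enough to matter.

For a fixed controller, Internal Model Control (IMC) reduces the stability of a pre-stabilized nonlinear plant to the stability of one free operator [2]. This operator can be a neural network with a prescribed gain [3]. The framework also covers model mismatch and plug-and-play networks [4].

Saccani, Furieri and Ferrari-Trecate [1] allow the operator to be replaced online and restarted from the measured state. They prove $\ell_p$-stability when the state at the update times lies below an $\ell_p$-summable sequence of thresholds. For $p<\infty$ these thresholds vanish, so a persistent disturbance can stop adaptation permanently. Their state bound also contains an offset, and hence does not give a finite gain.

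Switched-systems theory provides timing guarantees from other information. Average dwell-time conditions [5] and online switching schemes [6], [7] rely on exponential decay estimates, which a gain certificate does not supply. Arbitrary switching among linear controllers can be made safe by choosing their realizations and resets [8], whereas here the reset is prescribed. Closer to our mechanism, contraction-based and flexible-step Model Predictive Control (MPC) [9], [10] select an instant at which a Lyapunov-like function has decreased. In [10], this instant exists because of an average-decrease constraint imposed on the optimizer. We use the same averaging step, and ask exactly which timing constraints it can meet.

In this work, we keep the architecture of [1] and show that the decisive quantity is the number of schedules among which the trigger may choose. For $1\le p<\infty$, our contributions are:

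1. a necessary and sufficient condition, in the worst case over plants and controllers with a given gain between updates, for a timing specification with bounded gaps to admit a finite-gain trigger, with the resulting optimal deadline and mean update period;
2. an admissibility theorem that contains the main theorem of [1], and triggers that give guaranteed update times, exponential input-to-state stability (ISS) and a margin against model mismatch;
3. a converse that applies to every input-affine plant whose input matrix is bounded away from zero.

The proofs borrow from several sources. Passing from summability to exponential decay goes back to Datko [11]. The converse uses betting strategies on trees, as in Lutz's gales [12] and the cutset description of Lyons' branching number [13]. Our growth rate is a symbolic version of the modified lower dimension of Fraser and Yu [14]. For finite automata its logarithm is the usual entropy, which has been used to analyze constrained switching [15]. We are not aware of earlier work identifying it as the threshold for controller replacement.

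## Notation

We write $\mathbf v=(v_0,v_1,\dots)$ for a sequence, $v_{s:t}$ for its restriction to $\{s,\dots,t\}$, and $|\cdot|$ for a vector norm. The $\ell_q$ norm is $\|\cdot\|_q$, and $\|\cdot\|$ means $\|\cdot\|_p$. A causal operator $\mathcal M$ has gain at most $\bar\gamma$ if $\|\mathcal M(\mathbf z)\|\le\bar\gamma\|\mathbf z\|$ for all $\mathbf z\in\ell_p$. By causality, the same bound holds for truncations. Unless stated otherwise, $1\le p<\infty$. For a finite word $\sigma$ of integers, $\sigma k$ is $\sigma$ followed by $k$.

## II. Preliminaries

Consider the plant
$$x_t=f_{t-1}(x_{t-1},u_{t-1})+w_t,\qquad x_0=w_0, \tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The state is measured, and the IMC controller recovers $w_t$ from (1). In [1], the plant is assumed to satisfy
$$\|\mathbf x\|\le\gamma_F(\|\mathbf u\|+\|\mathbf w\|)\qquad\forall\,\mathbf u,\mathbf w\in\ell_p. \tag{2}$$
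Note that $x_0=w_0$ forces $\gamma_F\ge1$.

Let $\mathcal O$ be a nonempty set of causal operators with gain at most $\bar\gamma$. *Starting* $\mathcal M\in\mathcal O$ at time $s$ means applying
$$u_{s+k}=\mathcal M_k(x_s,w_{s+1},\dots,w_{s+k}),\qquad k\ge0. \tag{3}$$
At each update time $0=t_0<t_1<\cdots$, a learning algorithm returns some $\mathcal M^{(i)}\in\mathcal O$. This operator is started at $t_i$ and generates $u_{t_i:t_{i+1}-1}$. Since training may be inexact, we assume nothing about how it is chosen.

**Theorem 1** (adapted from Theorem 2 in [1]). *Let $p\in[1,\infty]$ and assume (2). Let $\gamma^{(i)}\le\bar\gamma$ be the gain of $\mathcal M^{(i)}$. Suppose that, for some $\mathbf r\in\ell_p$ and all $i\ge1$,*
$$|x_{t_i}|\le\epsilon^{(i)},\qquad \gamma_F(\gamma^{(i)}+1)\,\epsilon^{(i)}\le r^{(i)}. \tag{4}$$
*Then $\mathbf w\in\ell_p$ implies $\mathbf x,\mathbf u\in\ell_p$.*

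Our analysis uses the plant only through one inequality.

**Definition 1.** A *loop* is a plant (1) together with a set $\mathcal O$. It has *window gain* $\kappa\ge1$ if every $\mathcal M\in\mathcal O$, started at any time $s$ from any state, gives
$$\|x_{s+1:t}\|\le\kappa\big(|x_s|+\|w_{s+1:t}\|\big) \tag{5}$$
for all disturbances and all $t>s$.

**Lemma 1.** *For $p\in[1,\infty]$, condition (2) implies (5) with $\kappa=\gamma_F(1+\bar\gamma)$.*

This is essentially the window estimate of [1], and we verify it in Appendix A. One detail will matter: $x_{t_{i+1}}$ does not depend on $\mathcal M^{(i+1)}$, so it is covered by (5) with $s=t_i$.

We record the schedule through the words of gaps $\sigma_i=(t_1-t_0,\dots,t_i-t_{i-1})$, with $\sigma_0=\emptyset$.

**Definition 2.** A *timing specification* is a set $\mathcal T$ of finite words over $\{1,\dots,N\}$, for some finite $N$. It contains $\emptyset$, is closed under taking prefixes, and contains a one-letter extension of each of its words.

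A *trigger* is a deterministic rule that decides whether to update at time $t$. It may use $x_{0:t}$, $w_{0:t}$, $u_{0:t-1}$ and the operators started before $t$. It *respects* $\mathcal T$ if, for all disturbances and all choices of operators, it updates infinitely often and $\sigma_i\in\mathcal T$ for every $i$.

Deadlines, minimum training times and processor time slots can all be expressed in this way. Theorem 1 gives no guarantee for any of them, which leads to our question.

**Problem 1.** Given $\kappa$ and $\mathcal T$, decide whether a trigger can respect $\mathcal T$ and keep the gain from $\mathbf w$ to $\mathbf x$ finite, whatever operators the learning algorithm returns. If so, construct it.

## III. Stability-Preserving Controller Updates with Timing Guarantees

For a specification $\mathcal S$, let $Z^{\mathcal S}_h(\sigma)$ be the number of ways to extend $\sigma$ by $h$ letters within $\mathcal S$. We define the *flexibility* of $\mathcal T$ as
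$$\rho(\mathcal T)=\sup_{\mathcal S\subseteq\mathcal T}\ \sup_{h\ge1}\ \min_{\sigma\in\mathcal S}\ Z^{\mathcal S}_h(\sigma)^{1/h}\ \in[1,N], \tag{6}$$
where $\mathcal S$ ranges over specifications. It measures how many options per update can be kept available forever.

A *weight of rate $\varrho$* for $\mathcal T$ consists of a specification $\mathcal S\subseteq\mathcal T$ and a function $\psi:\mathcal S\to[1,\Psi]$, with $\Psi<\infty$, such that
$$\sum_{k:\,\sigma k\in\mathcal S}\psi(\sigma k)\ge\varrho\,\psi(\sigma)\qquad\forall\sigma\in\mathcal S. \tag{7}$$

We call $\mathcal T$ *finite-state* if its words are the label sequences of the paths leaving a start node in a finite directed graph. We require that every node be reachable from the start node and have at least one outgoing edge, and that edges leaving the same node have distinct labels. The adjacency matrix $T$ counts edges with multiplicity.

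**Lemma 2.** *The flexibility $\rho(\mathcal T)$ is the supremum of the rates of all weights. If $\mathcal T$ is finite-state, then $\rho(\mathcal T)$ equals both the spectral radius of $T$ and $\lim_h Z_h^{\mathcal T}(\emptyset)^{1/h}$. In this case, a Perron vector of $T$ gives a weight of rate $\rho(\mathcal T)$.*

We can now solve Problem 1.

**Theorem 2** (Update threshold). *Let $1\le p<\infty$, let $\kappa\ge1$, and let $\mathcal T$ be a timing specification. The following statements are equivalent.*

*(i) $\rho(\mathcal T)>\kappa^p$.*

*(ii) There are a trigger that respects $\mathcal T$ and measures only the state norm, and constants $C<\infty$ and $\lambda\in(0,1)$, with the following property. For every loop with window gain $\kappa$, all choices of operators, all disturbance sequences and all $t$,*
$$|x_t|\le C\sum_{s=0}^t\lambda^{t-s}|w_s|,\qquad |u_t|\le\bar\gamma C\sum_{s=0}^t\lambda^{t-s}|w_s|. \tag{8}$$

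*(iii) For every loop with window gain $\kappa$, there are a trigger that respects $\mathcal T$ and a constant $G<\infty$ such that $\|\mathbf x\|\le G\|\mathbf w\|$ for all $\mathbf w\in\ell_p$ and all choices of operators.*

The proof is completed in Appendix E. Since $w_0=x_0$, estimate (8) implies exponential ISS. It also gives a finite $\ell_q$-gain for every $q\in[1,\infty]$, although only the $\ell_p$-gain was certified.

Sufficiency rests on an extension of Theorem 1 that admits two further kinds of update.

**Theorem 3** (Admissible updates). *Let $p\in[1,\infty]$ and consider a loop with window gain $\kappa$. Fix $\alpha\in(0,1)$, $\eta>0$, numbers $v_i\in[1,V]$ and a nonnegative sequence $\boldsymbol\epsilon\in\ell_p$. Suppose that each update $i\ge1$ satisfies at least one of*
$$|x_{t_i}|\le\epsilon^{(i)}, \tag{9a}$$
$$|x_{t_i}|/v_i\le\alpha\,|x_{t_{i-1}}|/v_{i-1}, \tag{9b}$$
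$$\eta\,|x_{t_{i-1}}|\le\|w_{t_{i-1}+1:t_i}\|. \tag{9c}$$
*Then, with $c=\kappa(1+1/\eta)$, we have $\|\mathbf x\|\le\kappa D$ and $\|\mathbf u\|\le\bar\gamma D$, where*
$$D=\Big(1+\frac{Vc}{1-\alpha}\Big)\|\mathbf w\|+\frac{V}{1-\alpha}\|\boldsymbol\epsilon\|. \tag{10}$$
*If, in addition, $\boldsymbol\epsilon=0$ and an update occurs at least every $N$ steps, then (8) holds with $\lambda=\alpha^{1/N}$ and $C=\kappa Vc/\alpha^2$.*

The proof is in Appendix B. Condition (4) gives $\epsilon^{(i)}\le r^{(i)}$, so Theorem 1 is the case in which only (9a) is used. Condition (9b) accepts an update after a weighted contraction. Condition (9c) accepts it when the recent disturbance is large enough to account for the current state.

For necessity, define
$$E(\tau)=\frac{\tau^\tau}{(\tau-1)^{\tau-1}},\qquad\tau>1.$$
This function increases continuously from $1$ to $\infty$. For $A>1$, let $\tau^\star(A)$ be the solution of $E(\tau)=A$.

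**Theorem 4** (Converse). *Let $f_t(x,u)=g_t(x)+B_t(x)u$, where the induced norm of $B_t(x)$ is at least $b>0$ for all $t$ and $x$. Fix $\bar\gamma>0$ and set $A=(b\bar\gamma)^p$. There is a set $\mathcal O_\star$ of causal operators with gain at most $\bar\gamma$ for which the following hold.*

*(i) If $\rho(\mathcal T)\le A$, no trigger that respects $\mathcal T$ achieves a finite gain from $\mathbf w$ to $\mathbf x$ uniformly over the choices of operators.*

*(ii) If $\rho(\mathcal T)\le A$ and $\mathcal T$ is finite-state, there is a causal rule for choosing the operators under which every infinite schedule in $\mathcal T$ admits a disturbance with $|w_t|=2^{-t}$ and $x_t\not\to0$.*

*(iii) If $A>1$, there is a causal rule for choosing the operators under which, for $\mathbf w=(x_0,0,0,\dots)$ and every schedule,*
$$|x_{t_i}|^p\ge(1-1/\tau^\star)^{\,t_i-\tau^\star i}\,|x_0|^p,\qquad\tau^\star=\tau^\star(A). \tag{11}$$

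*For the scalar plant $x_t=bu_{t-1}+w_t$ with $b\bar\gamma\ge1$, the loop formed with $\mathcal O_\star$ has window gain $b\bar\gamma$.*

The proof is in Appendix C. Part (ii) shows that, for finite-state specifications, even the weaker stability notion of Theorem 1 is lost at and below the threshold.

Call $\mathcal T$ *feasible* if the statements of Theorem 2 hold.

**Corollary 1** (Optimal timing). *Let $1\le p<\infty$ and $\kappa\ge1$.*

*(a) No single predetermined schedule with bounded gaps is feasible, however long the gaps are.*

*(b) Requiring $N_1\le t_{i+1}-t_i\le N_2$ is feasible if and only if $N_2-N_1+1>\kappa^p$. In particular, the shortest feasible deadline is $\lfloor\kappa^p\rfloor+1$.*

*(c) Requiring exactly $J\ge1$ updates in each frame $\{jL+1,\dots,(j+1)L\}$, $j\ge0$, is feasible if and only if $\binom LJ>\kappa^{pJ}$.*

*(d) Let $\kappa>1$ and $\tau^\star=\tau^\star(\kappa^p)$. For each $\tau>\tau^\star$, some trigger achieves (8) with $t_i\le\tau i+O(1)$ on every loop with window gain $\kappa$. Conversely, for some such loop, choice of operators and initial state, and with no further disturbance, $x_t\to0$ requires $t_i-\tau^\star i\to+\infty$. Moreover,*
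$$\kappa^p/e<\tau^\star<\kappa^p/e+1.$$

Thus a long dwell time gives no protection on its own, while a wide enough choice of update instants does. For large $\kappa$, the best mean period is shorter than the best deadline by a factor that tends to $e$.

**Scope.** The threshold is exact in terms of $\kappa$. In terms of $(\gamma_F,\bar\gamma)$, Lemma 1 shows that $\bar\gamma<\rho(\mathcal T)^{1/p}/\gamma_F-1$ is sufficient. The scalar plant with $b=\gamma_F$ shows that $\bar\gamma<\rho(\mathcal T)^{1/p}/\gamma_F$ is necessary in the worst case. We do not close this additive gap of one.

The converse describes what gain certificates alone can guarantee for the restart (3). The operators in $\mathcal O_\star$ need not belong to a given network architecture, and further certificates may permit faster updates. Likewise, restarting from $w_{t_i}$ instead of $x_{t_i}$ is safe under (2) for any schedule, but the new operator then does not see the state for which it was trained.

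## IV. Implementation

We give three update rules. The first meets any feasible specification, the second requires no knowledge of the gains, and the third does not test the state. Their guarantees are proved in Appendix D.

### A. Algorithm 1: Prescribed Timing Specification

Choose a weight $(\mathcal S,\psi)$ of rate $\varrho>\kappa^p$ and a number $\alpha\in(\kappa\varrho^{-1/p},1)$. After the update at $t_i$, let $K_i=\{k:\sigma_ik\in\mathcal S\}$. Update at $t_i+k$ for the first $k\in K_i$ such that
$$\frac{|x_{t_i+k}|^p}{\psi(\sigma_ik)}\le\alpha^p\,\frac{|x_{t_i}|^p}{\psi(\sigma_i)}. \tag{12}$$
If the test also fails at $k=\max K_i$, update at that time anyway.

**Proposition 1.** *Algorithm 1 respects $\mathcal T$. On every loop with window gain $\kappa$, it satisfies the hypotheses of Theorem 3 with $\boldsymbol\epsilon=0$, $V=\Psi^{1/p}$ and $\eta=\alpha\varrho^{1/p}/\kappa-1$. Hence (8) holds.*

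For the requirement in Corollary 1(b), one can take $\psi\equiv1$. The rule is then to update at the first allowed instant with $|x_t|\le\alpha|x_{t_i}|$, and otherwise at the deadline.

### B. Algorithm 2: Triggering with Unknown Gains

Fix any $\alpha\in(0,1)$ and $\eta>0$. Update at the first $t>t_i$ such that
$$|x_t|\le\alpha|x_{t_i}|\qquad\text{or}\qquad\|w_{t_i+1:t}\|\ge\eta|x_{t_i}|. \tag{13}$$

**Proposition 2.** *On every loop with window gain $\kappa$, Algorithm 2 updates at least every $\lceil(\kappa(1+\eta)/\alpha)^p\rceil$ steps and satisfies (8). For $\alpha=1/2$ and $\eta=1$, its gain from $\mathbf w$ to $\mathbf x$ is at most $\kappa+4\kappa^2$. Conversely, on some loop with window gain $\kappa$, every trigger with bounded gaps has gain at least $(\kappa^2-1)/4$.*

For fixed $p$, this rule attains the optimal order in $\kappa$ of both the deadline and the gain, without knowing $\kappa$.

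The absence of an offset in (8) also yields robustness to model mismatch, a direction left open in [1]. Suppose the true plant is
$$x_t=f_{t-1}(x_{t-1},u_{t-1})+\Delta_t(\mathbf x,\mathbf u)+d_t.$$
Here $\Delta$ is strictly causal and $\|\Delta(\mathbf x,\mathbf u)\|_q\le\delta(\|\mathbf x\|_q+\|\mathbf u\|_q)$ for some $q\in[1,\infty]$. The controller still computes $\mathbf w$ from the nominal model (1), whose loop has window gain $\kappa$.

**Corollary 2.** *The timing guarantees of Algorithms 1 and 2 hold for every $\delta$. Let $H=(1+\bar\gamma)C/(1-\lambda)$, with $C$ and $\lambda$ from (8). If $\delta H<1$, then*
$$\|\mathbf x\|_q+\|\mathbf u\|_q\le\frac{H}{1-\delta H}\|\mathbf d\|_q .$$

### C. Algorithm 3: Random Update Times

Given a weight of rate $\varrho>\kappa^p$, draw the next gap $k\in K_i$ with probability proportional to $\psi(\sigma_ik)$, and update unconditionally. For a Perron weight on a strongly connected graph, this is the classical maximum-entropy chain [16].

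**Proposition 3.** *Consider a loop with window gain $\kappa$. Let $\mathbf w\in\ell_p$ be fixed independently of the draws, and let $\mathcal M^{(i)}$ be chosen before the gap $t_{i+1}-t_i$ is drawn. Then every realized schedule lies in $\mathcal T$, and*
$$\big(\mathbb E\|\mathbf x\|^p\big)^{1/p}\le\kappa\left(1+\frac{\Psi^{1/p}(1+N^{1/p})}{1-\kappa\varrho^{-1/p}}\right)\|\mathbf w\|.$$
*The same bound holds for $\mathbf u$ with the leading factor $\kappa$ replaced by $\bar\gamma$. In particular, $\mathbf x,\mathbf u\in\ell_p$ almost surely.*

## V. Numerical Example

All values in this section follow from the formulas above; no simulation is involved. Let $p=2$, $\bar\gamma=4$ and
$$x_t=\tfrac12\tanh(x_{t-1})+u_{t-1}+w_t .$$
Then (2) holds with $\gamma_F=2$, and Lemma 1 gives $\kappa=10$.

### A. Summable thresholds

Suppose the learning algorithm always returns $\mathcal M(\mathbf z)=4\mathbf z$, and every update allowed by (4) is accepted, with fixed positive thresholds.

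If $w_t\equiv1$, then $x_t\ge1$ for all $t$, so only finitely many updates occur.

If $\mathbf w=(x_0,0,\dots)$ with $x_0>0$, an update at time $t$ gives $4x_t\le x_{t+1}\le4.5x_t$. For any $I$, a small enough $x_0$ passes the first $I$ tests, and then $x_I\ge4^Ix_0$. The closed loop therefore has no finite gain.

### B. Guaranteed updates

Algorithm 1 achieves (8) for all operators with gain at most $4$ under each of the following specifications.

| Specification | Feasibility check | Mean gap |
|---|---|---|
| Deadline of 101 steps | $101>10^2$ | at most 101 |
| 2 updates per 142 steps | $10011>10^4$ | 71 |
| 3 updates per 183 steps | $1004731>10^6$ | 61 |

Longer frames approach $\tau^\star(100)\in(36.7,\,37.8)$, at the cost of constants $C$ and $\lambda$ that depend on the frame.

Theorem 4 applies to this plant with $b=1$. Under a deadline of $N$ steps, $\bar\gamma<\sqrt N/2-1$ is therefore sufficient for a finite-gain trigger to exist, and $\bar\gamma<\sqrt N$ is necessary.

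## VI. Conclusions

For $1\le p<\infty$ and bounded gaps, we characterized the timing requirements under which gain-certified controllers can be restarted from the measured state with a finite worst-case gain. The flexibility of the requirement must exceed $\kappa^p$. This gives the optimal deadline and mean update period, together with triggers that ensure exponential ISS and tolerate small model errors. Open questions include the exact threshold for a given plant and network architecture, the smallest gain achievable near the threshold, and output feedback.

## Appendix

We use three standard facts about nonnegative square matrices [17, Ch. 8]:

- The spectral radius is an eigenvalue with a nonzero nonnegative eigenvector.
- This eigenvector is positive if the matrix is irreducible.
- Passing to a principal submatrix does not increase the spectral radius.

Given a specification $\mathcal S$, we write $(P\psi)(\sigma)=\sum_{k:\,\sigma k\in\mathcal S}\psi(\sigma k)$.

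### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Setting $\mathbf u=\mathbf w=0$ in (2) shows that $f_t(0,0)=0$ for all $t$. Put $z=(x_s,w_{s+1},\dots,w_t)$. Drive (1) with the disturbance equal to $z$ on $\{s,\dots,t\}$ and the input equal to $u_{s:t-1}$ on $\{s,\dots,t-1\}$, both zero elsewhere. The resulting state agrees with $x_{s:t}$. Hence
$$\|x_{s:t}\|\le\gamma_F(\|u_{s:t-1}\|+\|z\|)\le\gamma_F(\bar\gamma+1)\|z\|,$$
and $\|z\|\le|x_s|+\|w_{s+1:t}\|$. ∎

*Lemma 2.* Write $Z_j=Z_j^{\mathcal S}$, so that $Z_0=1$ and $PZ_j=Z_{j+1}$. Suppose $Z_h\ge\varrho^h$ on $\mathcal S$, with $\varrho\ge1$. The function $\psi=\sum_{j=0}^{h-1}\varrho^{-j}Z_j$ takes values in $[1,hN^h]$, and
$$P\psi=\varrho\,(\psi-1+\varrho^{-h}Z_h)\ge\varrho\psi .$$
It is therefore a weight of rate $\varrho$. Conversely, a weight of rate $\varrho>0$ gives
$$\Psi Z_h\ge P^h\psi\ge\varrho^h\quad\text{on }\mathcal S. \tag{14}$$
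Letting $h\to\infty$ yields $\rho(\mathcal T)\ge\varrho$. This proves the first claim.

Now let $\mathcal T$ be finite-state, and let $T\phi=r\phi$, where $r$ is the spectral radius and $\phi\ge0$ is nonzero. The graph contains a cycle, so $r\ge1$. The eigenvalue equation shows that a node lies in the support of $\phi$ if and only if it has an edge into the support. By reachability, the start node lies in the support.

The words whose paths end in the support thus form a specification. Evaluating $\phi$ at the end node and rescaling gives a weight of rate $r$.

Finally, $Z_h^{\mathcal T}(\emptyset)$ is a row sum of $T^h$, so Gelfand's formula gives $\limsup_hZ_h^{\mathcal T}(\emptyset)^{1/h}\le r$. By (14), every rate is at most $\liminf_hZ_h^{\mathcal T}(\emptyset)^{1/h}$. The remaining claims follow. ∎

### B. Proof of Theorem 3

Set $\xi_i=|x_{t_i}|$, $\omega_0=|w_0|$ and $\omega_i=\|w_{t_{i-1}+1:t_i}\|$ for $i\ge1$. If there are finitely many updates, let the last block extend to infinity. The blocks partition the time axis, so $\|\boldsymbol\omega\|=\|\mathbf w\|$.

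By (5) and the gain bound on the operators,
$$\|x_{t_i+1:t_{i+1}}\|\le\kappa(\xi_i+\omega_{i+1}),\qquad\|u_{t_i:t_{i+1}-1}\|\le\bar\gamma(\xi_i+\omega_{i+1}).$$
Together with $|x_0|\le\kappa\omega_0$, Minkowski's inequality gives, for any schedule,
$$\|\mathbf x\|\le\kappa(\|\boldsymbol\xi\|+\|\mathbf w\|),\qquad\|\mathbf u\|\le\bar\gamma(\|\boldsymbol\xi\|+\|\mathbf w\|). \tag{15}$$

If (9c) holds, then $\xi_i\le\kappa(\xi_{i-1}+\omega_i)\le c\,\omega_i$. Since $v_i\ge1$, each of the three conditions therefore implies
$$\xi_i/v_i\le\alpha\,\xi_{i-1}/v_{i-1}+c\,\omega_i+\epsilon^{(i)} .$$
Also $\xi_0/v_0\le c\,\omega_0$. With $\epsilon^{(0)}=0$, iteration yields
$$\xi_i\le V\sum_{j=0}^i\alpha^{i-j}\big(c\,\omega_j+\epsilon^{(j)}\big). \tag{16}$$
Young's convolution inequality gives $\|\boldsymbol\xi\|\le V(c\|\mathbf w\|+\|\boldsymbol\epsilon\|)/(1-\alpha)$. Substituting in (15) proves (10).

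Now assume $\boldsymbol\epsilon=0$ and gaps of at most $N$, and let $t_i\le t<t_{i+1}$. Define
$$X_t=\xi_i+\sum_{s=t_i+1}^t|w_s| .$$
Since $\|\cdot\|_p\le\|\cdot\|_1$, we have $|x_t|\le\kappa X_t$ and $|u_t|\le\bar\gamma X_t$. By (16),
$$X_t\le Vc\sum_{s=0}^t\alpha^{e(s)}|w_s|,$$
where $e(s)=i-j$ if $s$ belongs to block $j\le i$, and $e(s)=0$ if $s>t_i$. In both cases $t-s\le(e(s)+2)N$. Hence $\alpha^{e(s)}\le\alpha^{-2}\lambda^{t-s}$, which proves (8). ∎

### C. Proof of Theorem 4

**The operators.** Fix $s\ge0$ and a nonnegative sequence $a=(a_k)_{k\ge1}$ with $\sum_ka_k\le A$. On input $\mathbf z$, the operator $\mathcal M^{s,a}$ runs the model
$$\hat x_0=z_0,\qquad\hat x_k=f_{s+k-1}(\hat x_{k-1},y_{k-1})+z_k,$$
and outputs
$$y_{k-1}=\pm\,b^{-1}a_k^{1/p}\,|z_0|\,e_k .$$
Here $e_k$ is a unit vector with $|B_{s+k-1}(\hat x_{k-1})e_k|\ge b$. The sign is chosen to maximize $|f_{s+k-1}(\hat x_{k-1},y_{k-1})|$, and all ties are broken by a fixed rule.

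This operator is causal and $\|\mathbf y\|\le\bar\gamma|z_0|$, so its gain is at most $\bar\gamma$. Let $\mathcal O_\star$ be the set of all these operators. For the scalar plant,
$$\|x_{s+1:t}\|\le b\bar\gamma|x_s|+\|w_{s+1:t}\|,$$
which proves the last assertion of the theorem.

If $\mathcal M^{s,a}$ is started at time $s$, then $\hat x_k=x_{s+k}$. Any vectors $g,v$ satisfy $\max_\pm|g\pm v|\ge|v|$, so
$$|f_{s+k-1}(x_{s+k-1},u_{s+k-1})|\ge a_k^{1/p}|x_s| .$$
Call $w_t$ *aligned* if it is a nonnegative multiple of $f_{t-1}(x_{t-1},u_{t-1})$, or if that vector is zero. Aligned disturbances of any prescribed norm exist, and they give
$$|x_{s+k}|\ge a_k^{1/p}|x_s|+|w_{s+k}| . \tag{17}$$
Below, "play $a$ at $t_i$" means starting $\mathcal M^{t_i,a}$ at $t_i$.

**Proof of (i).** Here $A\ge\rho(\mathcal T)\ge1$. Suppose that a trigger respects $\mathcal T$ and achieves a finite gain $G>0$. Let $\mathcal S$ be the set of all words $\sigma_i$ that it produces, over all disturbances and choices of operators. Then $\mathcal S\subseteq\mathcal T$ is a specification. For $\varrho\ge1$, define functions on $\mathcal S$ by
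$$U^\varrho_0=1,\qquad U^\varrho_{j+1}=\max\{1,\ \varrho^{-1}PU^\varrho_j\}.$$
By induction,
$$1\le U_j^\varrho\le N^j,\qquad U_j^\varrho\le U_{j+1}^\varrho,\qquad U_j^\varrho\ge(A/\varrho)^jU_j^A\ \text{ for }\varrho\ge A. \tag{18}$$

*Step 1: $U_h^A$ grows uniformly on $\mathcal S$.* Fix $\sigma\in\mathcal S$ and $h\ge0$. Take a run with $\sigma_i=\sigma$, stop it at $t_i$, and choose $R>\|w_{0:t_i}\|$.

Play $a=0$ at $t_i$. Apply aligned disturbances of norm $R$ from time $t_i+1$ up to and including the next update, and zero disturbances afterwards. Then
$$|x_{t_{i+1}}|\ge R,\qquad\|\mathbf w\|^p\le(N+1)R^p .$$

Write $\pi_j=\sigma_{i+1+j}$. For $j=0,\dots,h-1$, play at $t_{i+1+j}$ the sequence
$$a_k=\frac{U^A_{h-j-1}(\pi_jk)}{U^A_{h-j}(\pi_j)}\quad\text{if }\pi_jk\in\mathcal S,\qquad a_k=0\ \text{ otherwise}.$$
Its sum is at most $A$, by the recursion defining $U^A$. Choose all later operators arbitrarily. Because the trigger is causal and deterministic, this procedure defines one disturbance sequence and one sequence of operators. Each $\pi_j$ lies in $\mathcal S$ by the definition of $\mathcal S$.

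Applying (17) repeatedly gives, for $j=0,\dots,h$,
$$|x_{t_{i+1+j}}|^p\ge R^p\,\frac{U^A_{h-j}(\pi_j)}{U^A_h(\pi_0)}\ge\frac{R^p}{U^A_h(\pi_0)} .$$
Summing over $j$ and using the gain bound, we obtain $h+1\le(N+1)G^p\,U_h^A(\pi_0)$. Since $\pi_0$ extends $\sigma$ by one letter,
$$U^A_{h+1}(\sigma)\ge\frac{U^A_h(\pi_0)}{A}\ge\frac{h+1}{A(N+1)G^p}.$$
The last expression does not depend on $\sigma$.

*Step 2: a weight of rate larger than $A$.* By Step 1, there is $h\ge1$ with $U_h^A>2$ on all of $\mathcal S$. Put $\varrho=2^{1/h}A$. By (18), $U_h^\varrho>1$ on $\mathcal S$, so the maximum defining $U_h^\varrho$ is attained by its second argument. Therefore
$$\varrho\,U_h^\varrho=PU_{h-1}^\varrho\le PU_h^\varrho .$$
Thus $U_h^\varrho$ is a weight of rate $\varrho>A$. Lemma 2 gives $\rho(\mathcal T)>A$, a contradiction.

**Proof of (ii).** Consider each strongly connected component of the graph that contains a cycle. Its adjacency matrix is an irreducible principal submatrix of $T$. By Lemma 2, it has a positive eigenvector $\phi$ with eigenvalue at most $\rho(\mathcal T)\le A$.

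At a node $\nu$ of such a component, play $a_k=\phi(\nu')/\phi(\nu)$ if the edge labeled $k$ leads to a node $\nu'$ of the same component, and $a_k=0$ otherwise. Then $\sum_ka_k\le A$. At all other nodes, play $a=0$.

Take $|w_0|=1$ and aligned disturbances with $|w_t|=2^{-t}$, so that $x_t\ne0$ for all $t$. Any infinite path $\nu_0,\nu_1,\dots$ eventually remains in one component. From then on, (17) shows that the positive sequence $|x_{t_i}|^p/\phi(\nu_i)$ is nondecreasing. Hence $x_t\not\to0$.

**Proof of (iii).** Let $\zeta=1-1/\tau^\star$, and play $a_k=\zeta^{k-\tau^\star}$ at every update. This is allowed because
$$\sum_{k\ge1}a_k=\frac{\zeta^{1-\tau^\star}}{1-\zeta}=E(\tau^\star)=A .$$
Multiplying the inequalities (17) along the schedule gives (11). ∎

### D. Proofs for Section IV

*Proposition 1.* Each gap belongs to $K_i$, so the algorithm respects $\mathcal T$. Set $v_i=\psi(\sigma_i)^{1/p}$. An update that passes (12) satisfies (9b).

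Otherwise, (12) failed for every $k\in K_i$, and $t_{i+1}=t_i+\max K_i$. Summing the failed tests and using (7),
$$\|x_{t_i+1:t_{i+1}}\|^p\ge\alpha^p|x_{t_i}|^p\sum_{k\in K_i}\frac{\psi(\sigma_ik)}{\psi(\sigma_i)}\ge\alpha^p\varrho\,|x_{t_i}|^p .$$
Comparison with (5) gives
$$\alpha\varrho^{1/p}|x_{t_i}|\le\kappa\big(|x_{t_i}|+\|w_{t_i+1:t_{i+1}}\|\big).$$
This is (9c) with the stated $\eta>0$. ∎

*Proposition 2.* Suppose (13) fails at $t_i+1,\dots,t_i+k$. Then $x_{t_i}\ne0$, and (5) gives
$$k\,\alpha^p|x_{t_i}|^p<\|x_{t_i+1:t_i+k}\|^p\le\kappa^p(1+\eta)^p|x_{t_i}|^p .$$
Thus $k<(\kappa(1+\eta)/\alpha)^p$, which proves the deadline. Theorem 3 applies with $v_i=V=1$ and $\boldsymbol\epsilon=0$. For $\alpha=1/2$ and $\eta=1$, bound (10) gives the gain $\kappa(1+4\kappa)$.

For the lower bound, take $x_t=(\kappa-1)u_{t-1}+w_t$, and let $\mathcal O$ contain only the identity. This loop has window gain $\kappa$. Apply $w_t=2^t$ up to and including the first update time $t_1\ge1$, and zero afterwards. Then
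$$x_{t_1}=(\kappa+1)2^{t_1-1},\qquad x_{t_1+1}=(\kappa^2-1)2^{t_1-1},\qquad\|\mathbf w\|\le2^{t_1+1}.$$
The gain is therefore at least $(\kappa^2-1)/4$. ∎

*Corollary 2.* The true trajectory is a trajectory of the nominal loop with $\mathbf w=\Delta(\mathbf x,\mathbf u)+\mathbf d$. The timing guarantees and (8) hold for every sequence $\mathbf w$, hence for this one.

Let $Q_t=\|x_{0:t}\|_q+\|u_{0:t}\|_q$, which is finite. By (8), Young's inequality and the causality of $\Delta$,
$$Q_t\le H\|w_{0:t}\|_q\le H(\delta Q_t+\|\mathbf d\|_q).$$
Rearrange and let $t\to\infty$. ∎

*Proposition 3.* Each gap is drawn from $K_i$, so the schedule lies in $\mathcal T$. Set
$$Y_i=|x_{t_i}|\,\psi(\sigma_i)^{-1/p},\qquad W_i=\|w_{t_i+1:t_i+N}\|,\qquad\beta=\kappa\varrho^{-1/p}<1.$$
Condition on the history $\mathcal H_i$ up to $t_i$, including $\mathcal M^{(i)}$. This determines the trajectory $\tilde{\mathbf x}$ that would result if no further update occurred. If the next gap is $k$, then $x_{t_{i+1}}=\tilde x_{t_i+k}$.

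By (7), the gap $k$ has probability at most $\psi(\sigma_ik)/(\varrho\psi(\sigma_i))$. Using (5) and $\psi\ge1$,
$$\mathbb E[Y_{i+1}^p\mid\mathcal H_i]\le\frac{\|\tilde x_{t_i+1:t_i+N}\|^p}{\varrho\,\psi(\sigma_i)}\le\beta^p(Y_i+W_i)^p .$$
Each time instant lies in at most $N$ of the intervals defining the $W_i$, so $\sum_iW_i^p\le N\|\mathbf w\|^p$.

Let $S_I=(\sum_{i\le I}\mathbb EY_i^p)^{1/p}$. It is finite, because $|x_{t_{i+1}}|\le\kappa(|x_{t_i}|+\|\mathbf w\|)$. Minkowski's inequality gives
$$S_I\le|w_0|+\beta\big(S_I+N^{1/p}\|\mathbf w\|\big),$$
and hence $S_I\le(1+N^{1/p})\|\mathbf w\|/(1-\beta)$ for every $I$. Since $\xi_i\le\Psi^{1/p}Y_i$, the result follows from (15). ∎

### E. Proofs of Theorem 2 and Corollary 1

*Theorem 2.* If (i) holds, Lemma 2 provides a weight of rate $\varrho>\kappa^p$, and Proposition 1 gives (ii).

If (ii) holds, Young's inequality gives (iii) with $G=C/(1-\lambda)$.

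Finally, apply (iii) to the scalar loop of Theorem 4 with $b=1$ and $\bar\gamma=\kappa$. This loop has window gain $\kappa$ and $A=\kappa^p$. Theorem 4(i) then forces $\rho(\mathcal T)>\kappa^p$. ∎

*Corollary 1.* (a) A single schedule has $\rho=1\le\kappa^p$.

(b) This specification is generated by one node with $N_2-N_1+1$ loops, so $\rho=N_2-N_1+1$.

(c) The gaps are at most $2L$. The specification is finite-state, with nodes that record the position of the last update in its frame and the number of updates made in that frame. There are $\binom LJ^j$ words of length $jJ$, so Lemma 2 gives $\rho=\binom LJ^{1/J}$.

(d) Let $\tau>\tau^\star$ and $L=\lfloor\tau J\rfloor$. By Stirling's formula, $\binom LJ^{1/J}\to E(\tau)>\kappa^p$ as $J\to\infty$. The specification in (c) is therefore feasible for large $J$, and its schedules satisfy
$$t_i\le\lceil i/J\rceil L\le\tau i+L .$$
The converse follows from (11) for the scalar loop with $b=1$, $\bar\gamma=\kappa$ and $x_0\ne0$. Finally, the inequalities
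$$\Big(1+\frac1{\tau-1}\Big)^{\tau-1}<e<\Big(1+\frac1{\tau-1}\Big)^{\tau}$$
give $e(\tau-1)<E(\tau)<e\tau$, which yields the bounds on $\tau^\star$. ∎
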